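\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\textnormal{Var}}
\newcommand{\Bin}{\textnormal{Bin}}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}

\begin{document}

\title{Learning Smooth Populations of Parameters:\\ A Short Proof of the Kernel Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit kernel estimation of a smooth binomial mixing density when the number of trials varies across observations. \citet{lee2025} bounded the pointwise bias and variance of this estimator through a Bernstein approximation lemma and an analysis of quasi-Riemann sums. We give a short proof of their main theorem that needs neither. Spreading each atom of the empirical proportion over its grid cell produces a density that is uniformly close to the mixing density, and both bounds follow by integrating against it. The resulting bias bound is smaller than the original one, constants included. The proof also covers kernels that jump at the ends of their support, and it yields rates in terms of the harmonic mean of the trials for every trial profile.
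\end{abstract}

\section{Introduction}

Recovering the distribution of latent success probabilities from binomial counts is an old problem in statistics. Its identifiability was examined by \citet{teicher1963} and \citet{wood1999}, and optimal estimation in Wasserstein distance by \citet{tian2017} and \citet{vinayak2019}. For a smooth mixing density, \citet{ye2021} analyzed a histogram of the empirical proportions using the binomial local limit theorem. More recently, \citet{lee2026} obtained the pointwise minimax rates and attained them with an orthogonal series estimator.

Our subject is the kernel density estimator. The main theorem of \citet[Theorem 1]{lee2025} bounds its bias and variance with explicit constants, under H\"older smoothness of any order and with unequal numbers of trials. The only proof we know of is the original one. It writes the mixture probabilities as beta expectations and then moves the argument of the density three times: from the beta variable to its mean, from there to a grid point, and from there to a point supplied by the mean value theorem. This produces six error terms, which are handled by a lemma on Bernstein approximation and a separate proposition on quasi-Riemann sums.

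In this paper, we compare the two expectations that define the binomial bias \emph{as integrals over the same variable}. The density is then compared at the beta variable and at the variable of integration directly, by one second moment calculation. No Riemann sum or intermediate point is needed. What remains is the observation that rounding to a grid of mesh $1/t$ changes the kernel window by a set of length at most $1/t$, and the same observation gives the variance bound.

The ingredients are classical, and our contribution is the way they are combined. We take the beta representation from \citet{lee2025}; it also underlies Bernstein--Durrmeyer operators \citep{derriennic1981} and beta kernels \citep{chen1999}. Spreading an atom over a cell is the usual continuity correction, called jittering in density estimation \citep{nagler2017}. Kernels evaluated at rounded arguments appear in the analysis of binned data \citep{hall1982, scott1985}. We use these devices only in the proof and leave the estimator unchanged.

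We make one hypothesis explicit that the original proof uses tacitly: the density must be smooth on the whole kernel window. Section \ref{sec:bounds} shows that the bias bound is false without such a condition.

\subsection{Setup \& Notation}

The observations $X_1,\ldots,X_n$ are independent, with $X_i \mid Q_i=q \sim \Bin(t_i,q)$ for known integers $t_i \geq 1$. Each $Q_i$ has density $p$ on $[0,1]$, and we set $p=0$ elsewhere. The harmonic mean of the trials is $\tilde t \coloneqq n/\sum_{i=1}^n t_i^{-1}$. Given $u \in (0,1)$, a bandwidth $h>0$ and a kernel $K$, the \emph{kernel density estimator} (KDE) is
\begin{equation}\label{eq:kde}
  \widehat p_h(u) \coloneqq \frac1n \sum_{i=1}^n K_h(X_i/t_i), \qquad K_h(q) \coloneqq \frac1h K\left(\frac{q-u}{h}\right).
\end{equation}

As in \citet{lee2025}, $\floor{s}$ is the greatest integer strictly below $s>0$. We call $p$ \emph{$s$-smooth} on an interval if, on that interval, its derivatives of orders $0,\ldots,\floor{s}$ exist and are bounded by $L$, and
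\[
  |p^{(\floor{s})}(q) - p^{(\floor{s})}(q')| \leq L|q-q'|^{s-\floor{s}}.
\]
We write $|A|$ for the Lebesgue measure of a set $A$ and $\triangle$ for symmetric difference. Integrals without limits are over $\R$. The symbol $\lesssim$ hides constants that do not depend on $n$, $h$, $u$ or the trials.

\paragraph{Paper outline.} Section \ref{sec:theory} states the results and compares them with the original bounds, and Section \ref{sec:conclusion} concludes. The complete proof of the main theorem is in Appendices \ref{sec:proof_lemma} and \ref{sec:proof_theorem}.

\section{Main Theoretical Results}\label{sec:theory}

Our starting point is a lemma about a single observation, which does not involve the kernel.

\subsection{Error Bounds for Smooth Mixing Densities}\label{sec:bounds}

Let $X$ be an observation with $t$ trials. For $q \in \R$, let $[q]$ be the multiple of $1/t$ nearest to $q$, with ties rounded up, and define
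\[
  p_t(q) \coloneqq t\,\Prob(X/t = [q]).
\]
This is the probability histogram of $X/t$. Each cell $\{q : [q]=x/t\}$ has length $1/t$, so every function $f$ satisfies
\begin{equation}\label{eq:identity}
  \E\{f(X/t)\} = \int f([q])\,p_t(q)\,dq.
\end{equation}

\begin{lemma}[Bound on probability histogram error]\label{lem:histogram}
Assume that, for all $q,q' \in [0,1]$,
\begin{enumerate}
  \item $p(q) \leq p_{\max}$, where $p_{\max}<\infty$, and
  \item $|p(q)-p(q')| \leq L|q-q'|^\alpha$, where $L<\infty$ and $0<\alpha\leq1$.
\end{enumerate}
Then $0 \leq p_t \leq p_{\max}$ on $\R$, and
\[
  \varepsilon_t \coloneqq \sup_{q\in[0,1]}|p_t(q)-p(q)| \leq \frac{t}{t+1}\,g(t,\alpha),
\]
where
\[
  g(t,\alpha) \coloneqq L\left(\frac{1/4}{t+3}\right)^{\alpha/2} + L\left(\frac{1}{t+2}\right)^{\alpha} + \frac{p_{\max}}{t}.
\]
\end{lemma}

The reason is that $p_t(q)$ equals $t/(t+1)$ times the average of $p$ under a beta distribution concentrated near $q$. By \eqref{eq:identity}, the bias caused by binomial sampling is
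\[
  \int \big\{K_h([q])\,p_t(q) - K_h(q)\,p(q)\big\}\,dq.
\]
The two products live on almost the same interval, and where the intervals overlap they are close factor by factor. This gives the main theorem.

\begin{theorem}\label{thm:main}
Let $u\in(0,1)$ and $h>0$. Suppose that the conditions of Lemma \ref{lem:histogram} hold and that, for finite constants $K_{\max}, M, B$ and some $0<\beta\leq1$,
\begin{enumerate}
  \item $|K(v)| \leq K_{\max}\ind(|v|\leq1)$ for all $v$, \label{c:bounded}
  \item $|K(v)-K(v')| \leq M|v-v'|^\beta$ for all $v,v'\in[-1,1]$, \label{c:holder}
  \item $\int K(v)\,dv=1$, \label{c:one}
  \item $\int v^jK(v)\,dv=0$ for $1 \leq j \leq \floor{s}$, \label{c:moments}
  \item $\int |v|^s|K(v)|\,dv \leq B$, and \label{c:B}
  \item $p$ is $s$-smooth on $[u-h,u+h]$. \label{c:smooth}
\end{enumerate}
Define
\[
  S(h,t) \coloneqq \sum_{x=0}^{t}\frac{|K_h(x/t)|}{t+1}, \qquad
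  r_0(h,t,\beta) \coloneqq \frac{K_{\max}p_{\max}}{ht} + 2Mp_{\max}\left(\frac{1}{2ht}\right)^{\beta}.
\]
Then the KDE \eqref{eq:kde} satisfies
\begin{equation}\label{eq:bias}
  |\E\{\widehat p_h(u)\}-p(u)| \leq \frac{LB}{\floor{s}!}h^s + \frac1n\sum_{i=1}^n\Big[g(t_i,\alpha)\min\{S(h,t_i),2K_{\max}\} + r_0(h,t_i,\beta)\Big]
\end{equation}
and
\begin{equation}\label{eq:variance}
  \var\{\widehat p_h(u)\} \leq \frac{K_{\max}^2p_{\max}}{nh}\left(2+\frac{1}{h\tilde t}\right).
\end{equation}
Without conditions \ref{c:one}--\ref{c:smooth}, inequality \eqref{eq:variance} still holds, and the average over $i$ in \eqref{eq:bias} still bounds $|\E\{\widehat p_h(u)\} - \int K_h(q)p(q)\,dq|$.
\end{theorem}

Theorem 1 of \citet{lee2025} consists of \eqref{eq:variance} and of \eqref{eq:bias} with the minimum replaced by $S(h,t_i)$ and $r_0$ replaced by
\[
  r(h,t,\alpha,\beta) = \frac{K_{\max}p_{\max}}{ht} + \left(2+\frac{1}{ht}\right)\left\{LK_{\max}\left(\frac1t\right)^\alpha + 2Mp_{\max}\left(\frac{1}{ht}\right)^\beta\right\}.
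\]
Since $r_0 \leq r$ term by term, their bounds follow with the same constants.

\paragraph{Smoothness on the kernel window.} \citet{lee2025} assume that $p$ is $s$-smooth on $[0,1]$. This gives condition \ref{c:smooth} when $h \leq \min(u,1-u)$. The condition holds for every $h$ when the extension of $p$ by zero is $s$-smooth on $\R$. The original proof relies on it when it invokes the usual smoothing bias, and it cannot be dropped. Take $p$ uniform and $K(v)=\ind(|v|\leq1)/2$, with $s=L=1$, $B=1/2$, $u=1/20$ and $h=1/10$. As all $t_i\to\infty$, the last assertion of Theorem \ref{thm:main} gives $\E\{\widehat p_h(u)\}\to3/4$. The absolute bias thus tends to $1/4$, whereas either version of the bound tends to $1/20$.

\paragraph{Kernels with jumps.} Conditions \ref{c:bounded} and \ref{c:holder} allow $K$ to jump at $\pm1$, as the box kernel and the Legendre kernels of \citet{tsybakov2009} do. The Riemann sum argument in \citet[Appendix A.2]{lee2025} applies the mean value theorem and the H\"older condition across these points, so as written it requires $K(\pm1)=0$. Our proof compares values of $K$ only within $[-1,1]$.

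The next corollary expresses the bounds through the harmonic mean alone.

\begin{corollary}\label{cor:rates}
Under the conditions of Theorem \ref{thm:main},
\[
  |\E\{\widehat p_h(u)\}-p(u)| \lesssim h^s + \frac{1}{\tilde t^{\,\alpha/2}} + \frac{1}{h\tilde t} + \frac{1}{(h\tilde t)^\beta}.
\]
If also $h \geq C/\tilde t$ for a constant $C>0$, then $\var\{\widehat p_h(u)\}\lesssim 1/(nh)$.
\end{corollary}

For $\alpha=\beta=1$, this is the rate $h^s+\tilde t^{-1/2}+(h\tilde t)^{-1}$ of \citet[Corollary 1]{lee2025}.

\paragraph{Effect of severe trial heterogeneity.} The smaller remainder matters for this last step. When $\beta=1$, the original $r$ contains a multiple of $(ht_i)^{-2}$, whose average can stay large even when $h\tilde t\to\infty$. For example, let $t_1=1$, $t_2=\cdots=t_n=n$ and $h=n^{-1/2}$. Then $\tilde t \geq n/2$, yet $n^{-1}\sum_i (ht_i)^{-2}\geq1$. In contrast, $r_0$ is concave in $1/t$, so Jensen's inequality applies to every trial profile.

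\subsection{Faster Rates under Higher-Order Smoothness}

For $s\geq2$, \citet[Corollary 2]{lee2025} improve $\tilde t^{-1/2}$ to $\tilde t^{-1}$ by evaluating the kernel at $(X_i+1)/(t_i+2)$ and repeating their analysis. In our proof the term $\tilde t^{-1/2}$ comes only from $\varepsilon_t$. A better bound on $\varepsilon_t$ gives the same improvement with no centering.

\begin{corollary}\label{cor:higher}
Suppose that the conditions of Theorem \ref{thm:main} hold with $\beta=1$ and $s\geq2$, and that $p$ is $s$-smooth on $[0,1]$. Then the KDE \eqref{eq:kde} satisfies
\[
  |\E\{\widehat p_h(u)\}-p(u)| \lesssim h^s + \frac{1}{\tilde t} + \frac{1}{h\tilde t}.
\]
\end{corollary}

Closely related bounds of order $1/t$, for the distribution function of $X/t$, are due to \citet{dolera2020} and \citet[Proposition 7]{ye2021}.

\section{Conclusion}\label{sec:conclusion}

We have derived the bias and variance bounds of \citet{lee2025} from two facts: the probability histogram of an empirical proportion is uniformly close to the mixing density, and rounding barely moves the kernel window. Because the proof takes absolute values inside the integral, it ignores cancellation among the rounding errors. Exploiting that cancellation for smoother kernels is a natural way to study how closely the KDE can approach the minimax rates of \citet{lee2026}.

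\appendix

\section{Proof of Main Results}

\subsection{Proof of Lemma \ref{lem:histogram}}\label{sec:proof_lemma}

\begin{proof}
Put $x=t[q]$. We may assume $0\leq x\leq t$, since otherwise $p_t(q)=0$ and $q\notin[0,1]$. A variable $W\sim\textnormal{Beta}(x+1,t-x+1)$ has density $(t+1)\binom tx w^x(1-w)^{t-x}$, so
\begin{equation}\label{eq:beta}
  p_t(q) = \frac{t}{t+1}\,\E\{p(W)\} \leq p_{\max}.
\end{equation}
Now let $q\in[0,1]$, $\sigma=\{4(t+3)\}^{-1/2}$ and $\delta=1/(t+2)$. The mean of $W$ is $\mu=(x+1)\delta$ and its variance is $\mu(1-\mu)/(t+3)\leq\sigma^2$. Since $|x-tq|\leq1/2$,
\begin{equation}\label{eq:moments}
  |\mu-q| = \delta\,|(x-tq)+(1-2q)| \leq \tfrac32\delta, \qquad
  \E(W-q)^2 \leq \sigma^2+\tfrac94\delta^2 \leq (\sigma+\delta)^2,
\end{equation}
where the last step uses $2\sigma/\delta=(t+2)/\sqrt{t+3}\geq3/2$. By Jensen's inequality, $\E|W-q|^\alpha \leq (\sigma+\delta)^\alpha \leq \sigma^\alpha+\delta^\alpha$. Therefore
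\[
  \frac{t+1}{t}\,|p_t(q)-p(q)| = \left|\E\{p(W)-p(q)\}-\frac{p(q)}{t}\right|
  \leq L\sigma^\alpha+L\delta^\alpha+\frac{p_{\max}}{t} = g(t,\alpha). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof_theorem}

\begin{proof}
Fix one observation and drop its index. Let
\[
  J=[a,b]\coloneqq[u-h,u+h]\cap[0,1], \qquad J_t\coloneqq\{q\in\R:[q]\in J\}.
\]
If $k$ is the least integer $\geq ta$ and $m$ the greatest integer $\leq tb$, then $J_t=[\frac{k-1/2}{t},\frac{m+1/2}{t})$, which is empty when $k=m+1$. These endpoints lie within $1/(2t)$ of $a$ and $b$, respectively. Hence
\begin{equation}\label{eq:window}
  |J|\leq2h, \qquad |J\triangle J_t|\leq1/t.
\end{equation}

We start with the bias. The functions $K_h([q])p_t(q)$ and $K_h(q)p(q)$ vanish outside $J_t$ and $J$, respectively, and both are at most $K_{\max}p_{\max}/h$ in absolute value. On $J\triangle J_t$, one of them is zero. On $J\cap J_t$, the points $q$ and $[q]$ both lie in $J$ and are at most $1/(2t)$ apart, so condition \ref{c:holder} applies to them. Thus
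\[
  |K_h([q])p_t(q)-K_h(q)p(q)| \leq
  \begin{cases}
    \varepsilon_t|K_h([q])| + p_{\max}Mh^{-1}(2ht)^{-\beta}, & q\in J\cap J_t,\\
    K_{\max}p_{\max}/h, & q\in J\triangle J_t,\\
    0, & \text{otherwise}.
  \end{cases}
\]
Integrating, and using \eqref{eq:identity} and \eqref{eq:window}, we get
\begin{equation}\label{eq:single}
  \left|\E\{K_h(X/t)\}-\int K_h(q)p(q)\,dq\right| \leq \varepsilon_t\int_{J}|K_h([q])|\,dq + r_0(h,t,\beta).
\end{equation}
The integral on the right is at most $2K_{\max}$ because $|J|\leq2h$. It is also at most $\sum_{x=0}^t|K_h(x/t)|/t=S(h,t)(t+1)/t$ because each cell has length $1/t$. Applying Lemma \ref{lem:histogram} and averaging over the observations bounds $|\E\{\widehat p_h(u)\}-\int K_h(q)p(q)\,dq|$ by the average in \eqref{eq:bias}.

The remaining term is the standard smoothing bias \citep{tsybakov2009}, and only this step uses conditions \ref{c:one}--\ref{c:smooth}. Let $T$ be the Taylor polynomial of $p$ at $u$ of degree $\floor{s}$. Conditions \ref{c:one} and \ref{c:moments} give $\int K(v)T(u+hv)\,dv=p(u)$, and condition \ref{c:smooth} gives $|(p-T)(u+hv)|\leq L|hv|^s/\floor{s}!$ for $|v|\leq1$. So, by condition \ref{c:B},
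\[
  \left|\int K_h(q)p(q)\,dq-p(u)\right| = \left|\int_{-1}^1K(v)\,(p-T)(u+hv)\,dv\right| \leq \frac{LB}{\floor{s}!}h^s,
\]
which proves \eqref{eq:bias}.

For the variance, apply \eqref{eq:identity} to $f=K_h^2$ and note that $|J_t|\leq2h+1/t$ by \eqref{eq:window}. By independence,
\[
  \var\{\widehat p_h(u)\} \leq \frac{1}{n^2}\sum_{i=1}^n\frac{K_{\max}^2p_{\max}}{h^2}\,|J_{t_i}|
  \leq \frac{K_{\max}^2p_{\max}}{nh}\left(2+\frac{1}{h\tilde t}\right). \qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:rates}}

\begin{proof}
In \eqref{eq:bias}, bound the minimum by $2K_{\max}$ and $g(t_i,\alpha)$ by $(2L+p_{\max})t_i^{-\alpha/2}$. Then use Jensen's inequality $n^{-1}\sum_i t_i^{-c}\leq\tilde t^{-c}$ for $c\in\{\alpha/2,\beta,1\}$. The variance claim is immediate from \eqref{eq:variance}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:higher}}

\begin{proof}
Since $s\geq2$, the derivative $p'$ is bounded by $L$ and is $L$-Lipschitz on $[0,1]$. For $q\in[0,1]$, Taylor's theorem and \eqref{eq:moments} give
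\[
  |\E\{p(W)\}-p(q)| \leq L|\mu-q|+\frac L2\,\E(W-q)^2 \lesssim \frac1t.
\]
Hence $\varepsilon_t\lesssim1/t$ by \eqref{eq:beta}, and the right side of \eqref{eq:single} is $\lesssim 1/t+1/(ht)$. Averaging over the observations and adding the smoothing bias finishes the proof.
\end{proof}

\end{document}
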